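# Limits of root-n inference in the Frank copula transformation model with dependent censoring and rough regression functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Zhang (2024) describe a survival time and a dependent censoring time by two linear regressions sharing an unknown transformation. We ask how far their root-$n$ rate extends when the linear predictors become unknown Hölder functions of exponent $s\in(0,1]$ on $[0,1]^d$. We use their Frank copula and their margins with shape parameters $\lambda_T,\lambda_C>0$, and assume nondegenerate covariate effects and a minimum follow-up.

The answer depends on the arithmetic of $a=1/\lambda_T$ and $b=1/\lambda_C$. The association and shape parameters are root-$n$ estimable for every $s$ and $d$, unless censoring is independent and both $a$ and $b$ are integers. In that case, suppose that $a\ge b$, the covariates form a grid and $2(a+1)s<d$. If the two marginal hazards are proportional at no covariate value, the optimal local rate is $n^{-(a+1)s/d}$. If $d=1$ and the regression functions cross the proportional hazards configuration, meeting it finitely often, the optimal exponent is instead
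$$(a+1)s+\frac{(b-1)s\{1-2(a+1)s\}}{1+2s\max(a-2,\,b-1)}.$$
The lower bounds hold even when the transformation and the margins are known.

## 1. Introduction

In many survival studies, the reasons for leaving follow-up are related to the event of interest. The dependence between the survival time $T$ and the censoring time $C$ cannot be recovered without a model (Tsiatis, 1975). A model, however, may mistake an unmodelled covariate effect on both times for dependence between them. It is therefore useful to know how much must be assumed about the regression functions.

Zheng and Klein (1995) worked with a known copula. Czado and Van Keilegom (2023) identified the copula parameter under parametric margins. Deresa and Van Keilegom (2021) allowed an unknown common transformation with normal errors, and Yu and Zhang (2024) replaced normality by a parametric copula with nonnormal margins. The last two papers use linear predictors, and Yu and Zhang propose nonparametric regression functions as their first direction for further work.

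Identification with general regression functions goes back to Heckman and Honoré (1989) and Lee and Lewbel (2013). Recently, Tedesco (2026) estimated Archimedean models using an excluded covariate, and Shih et al. (2026) studied covariate effects under an unspecified copula. We are not aware of a result that determines how rough the regression functions may be before inference on the association deteriorates.

The closest lower bounds concern a constant error variance. On a one-dimensional grid its minimax rate is $n^{-1/2}+n^{-2s}$ (Wang et al., 2008). Random designs are treated by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). We borrow the moment matching method of Wang et al.

Our upper bounds use projected scores (Waterman and Lindsay, 1996), higher-order corrections (Robins et al., 2008; Mackey et al., 2018; Bonhomme et al., 2024, 2026) and estimation by pairwise tests (Le Cam, 1973; Birgé, 2006). These tools do not tell us whether any information survives projection in a given model. In addition, the projection formula of Bonhomme et al. (2024) requires linearly independent nuisance derivatives. Under censoring this fails at independence, and the rank of the derivatives can vary with the covariate.

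We obtain three results for the Frank model of Yu and Zhang, under the assumptions of Sections 2 and 4.

First, root-$n$ estimation is possible for arbitrarily small Hölder exponents, with the transformation unknown, outside a discrete set of parameters. This set consists of the independence points at which $1/\lambda_T$ and $1/\lambda_C$ are integers.

Second, the exception cannot be removed. When the marginal hazards are nowhere proportional, root-$n$ estimation fails at these points for small $s$, for both random and gridded covariates. On a grid we find the exact rate.

Third, for a scalar gridded covariate we find the exact rate when the regression functions cross the proportional hazards configuration, meeting it finitely often. If both integers exceed one, this rate is faster. It is attained by using a shrinking layer of subjects whose two hazards are nearly proportional.

Section 2 gives the model and its identifiability, and Section 3 defines the estimator. Section 4 states the rates, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

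## 2. Model specification

### 2.1. Transformation model

For $X\in[0,1]^d$, let
$$H(T)=m_T(X)+\varepsilon_T,\qquad H(C)=m_C(X)+\varepsilon_C. \tag{2.1}$$
Here $H$ is an unknown increasing bijection of $\mathbb R$ with $H(0)=0$, and $m=(m_T,m_C)$ is unknown. The errors have survival functions $(1+\lambda e^t)^{-1/\lambda}$, with $\lambda=\lambda_T>0$ and $\lambda=\lambda_C>0$ respectively. Their copula is
$$\mathcal C_r(U,V)=-\frac1r\log\Big\{1+\frac{(e^{-rU}-1)(e^{-rV}-1)}{e^{-r}-1}\Big\},\qquad \mathcal C_0(U,V)=UV.$$
By radial symmetry, this is also their survival copula.

Write $\theta=(\lambda_T,\lambda_C,r)$, $a=1/\lambda_T$ and $b=1/\lambda_C$. We call $\theta$ an *integer point* if $r=0$ and $a,b\in\mathbb N$. Define
$$K(\theta)=\begin{cases}\max(a,b)+1&\text{at integer points},\\ \infty&\text{elsewhere}.\end{cases}$$
The model is symmetric in $T$ and $C$, so at integer points we take $a\ge b$.

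### 2.2. Distribution of the observation

Let $A$ be an administrative censoring time. For $n$ independent subjects we observe $X$, $Z=\min(T,C,A)$, $\Delta=I(Z=T)$ and $\xi=I(Z=C)$. For $\mu=m(x)$, $t=H(z)$ and $y=e^t$, put
$$\alpha_1=\lambda_Te^{-\mu_1},\quad \alpha_2=\lambda_Ce^{-\mu_2},\quad u_i=\frac1{1+\alpha_iy},\quad v_i=yu_i,\quad U=u_1^a,\quad V=u_2^b.$$
Note that $u_i=1-\alpha_iv_i$. The transformed minimum has survival function $S=\mathcal C_r(U,V)$. The two causes have subdensities $p_i=\partial S/\partial\mu_i$ and cumulative incidence functions $G_i=\int_{-\infty}^tp_i$. The pair $G=(G_1,G_2)$ is real analytic in $(t,\theta,\mu)$, and is analytic in $y$ at zero.

The marginal hazards $a\alpha_1v_1$ and $b\alpha_2v_2$ are proportional in time exactly when
$$\kappa(\mu):=\alpha_2-\alpha_1$$
vanishes. We make the following assumptions.

- **(A1)** The errors are independent of $X$. Given $X$, the time $A$ is independent of $(T,C)$, and its law involves no model parameter.
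- **(A2)** $P(A>0\mid X)=1$.
- **(A3)** The true $m$ is continuous, and the range of $(e^{-m_T},e^{-m_C})$ is not contained in finitely many straight lines.

Assumption (A3) holds for $m(x)=(x^T\beta,x^T\eta)$ whenever $\beta$ and $\eta$ are distinct and nonzero, because each line then has a null preimage. Some assumption of this kind is necessary. If $m\equiv0$ and $\lambda_T=\lambda_C$, the cause is a fair coin independent of $\min(T,C)$. Since $H$ is free, the pair $(\lambda_T,r)$ is then constrained only by the number $P\{\min(T,C)>0\}$.

The next proposition explains the integer points. Let $P(v_1,v_2)$ be a polynomial without constant term. Denote by $[P]$ the pair of cumulative incidence functions generated by the signed joint survival function $UVP$. Its subdensities are
$$UV(a\alpha_1v_1P-u_1v_1\partial_1P),\qquad UV(b\alpha_2v_2P-u_2v_2\partial_2P). \tag{2.2}$$
As $t$ varies, $(v_1,v_2)$ moves on the curve $q:=\kappa v_1v_2-v_1+v_2=0$. Throughout, $\gamma$ and $\gamma'$ are nonzero multi-indices.

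**Proposition 2.1.** *Let $r=0$.*

(i) *The derivative $\partial_\alpha^\gamma G$ is a nonzero constant multiple of $[v^\gamma]$.*

(ii) *If $\kappa\ne0$, then $[P]=0$ if and only if $q^2$ divides $P$. Moreover, for some constants $c_{\gamma'}$,*
$$[v^\gamma]=\sum_{|\gamma'|\le\max(\gamma_1,\gamma_2)+1}c_{\gamma'}\kappa^{|\gamma'|-|\gamma|}[v^{\gamma'}]. \tag{2.3}$$

(iii) *At an integer point, $\partial_r^lG=[P_l]$ for $l\ge1$. The polynomial $P_l$ has degree at most $la$ in $v_1$ and $lb$ in $v_2$, and its coefficients are smooth in $\alpha$. Also $P_1=\frac12(1-U)(1-V)$.*

**Proof.** Part (i) follows from $\partial u_i/\partial\alpha_i=-u_iv_i$.

For (ii), the functions (2.2) add up to $-\partial_t(UVP)$. Thus $[P]=0$ exactly when $P$ and its gradient vanish on an arc of the irreducible conic $q=0$, that is, when $q^2\mid P$. Modulo $q^2$,
$$v_1^2v_2^2\equiv2\kappa^{-1}v_1v_2(v_1-v_2)-\kappa^{-2}(v_1-v_2)^2.$$
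This substitution raises neither exponent and lowers the total degree. Repeating it until each monomial has an exponent at most one gives (2.3).

For (iii), let $\phi(z)=(1-e^{-z})/z$. Then
$$\frac{\mathcal C_r(U,V)}{UV}=\sum_{j\ge1}\frac{(rUV)^{j-1}}j\Big\{\frac{\phi(rU)\phi(rV)}{\phi(r)}\Big\}^j.$$
The coefficient of $r^l$ has degree at most $l$ in each of $U$ and $V$, and vanishes at $U=V=1$. For $l=1$ it is $\frac12(1-U)(1-V)$. Now substitute $U=(1-\alpha_1v_1)^a$ and $V=(1-\alpha_2v_2)^b$. ∎

At an integer point, a small association therefore acts like a differential operator of order $a+b$ in the regression values. Censoring reduces the order to $K$, with coefficients that may diverge as $\kappa\to0$.

**Theorem 2.1 (Identifiability).** *Under (A1)–(A3), the conditional laws of $(Z,\Delta,\xi)$ given $X=x$, for $x\in[0,1]^d$, determine $\theta$, $m$ and the restriction of $H$ to $(-\infty,0]$.*

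The proof is in Appendix A.

## 3. Model estimation

### 3.1. Reduction to finitely many times

Fix $s\in(0,1]$, $L>0$ and a compact box $\Theta\subset(0,\infty)^2\times\mathbb R$. Let $\mathcal M$ consist of the functions $m$ with
$$\|m\|_s:=\|m\|_\infty+\sup_{x\ne x'}\frac{|m(x)-m(x')|}{|x-x'|^s}\le L.$$
Put $k_*=\lceil d/(2s)\rceil+1$. Choose times $-1\le z_1<\dots<z_J=0$, where $J\ge\max(J_0,2/s)$ and $J_0$ is the constant in Lemma D.2. Let
$$\vartheta=(\theta,h_1,\dots,h_{J-1}),\qquad h_j=H(z_j).$$
This parameter ranges over the compact set given by $\theta\in\Theta$ and $-L\le h_1\le\dots\le h_J=0$.

Replace each observation by the vector $Y\in\{0,1\}^{2J}$ with entries $\Delta I(Z\le z_j)$ and $\xi I(Z\le z_j)$. By (A2), its conditional mean is $\pi(\vartheta,m(X))$, where
$$\pi(\vartheta,\mu)=\{G_i(h_j;\theta,\mu)\}_{i\le2,\,j\le J}.$$
This mean determines the conditional law of $Y$.

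### 3.2. Estimation algorithm

**Step 1.** Split the sample in two. For gridded covariates, split by the parity of the first grid index. From the first half, compute the histogram regression $\hat\pi$ of $Y$ on $X$, with bin width of order $n^{-1/(2s+d)}$.

**Step 2.** Call $(\vartheta,m)$ a *candidate* if $m\in\mathcal M$ and
$$\sup_x|\pi(\vartheta,m(x))-\hat\pi(x)|\le\sigma_n:=n^{-s/(2s+d)}\log n.$$
Partition the range of $\vartheta$ into boxes of side $n^{-1/2}$, and retain those containing a candidate.

**Step 3.** Compare each pair of retained boxes using the second half, conditionally on its covariates. Use a nonrandomized test that minimizes the largest error probability over the candidates in the two boxes. The sample space is finite, so such a test exists.

**Step 4.** For each retained box $Q$, let $R(Q)$ be the largest distance from its centre to the centre of a box that beats it, or zero if there is none. Let $\hat\theta_n$ be the $\theta$-part of the centre of a box minimizing $R$. If there are no candidates, return any value.

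## 4. Theoretical properties of the estimators

We use two further conditions.

- **(C1)** $\theta_0=(\lambda_T,\lambda_C,r_0)$ is interior to $\Theta$, $\|m_0\|_s<L$ and $H(-1)>-L$.
- **(C2)** Either the covariates are i.i.d. with a density bounded away from zero and infinity (*random design*), or $n=k^d$ and they form the set $\{1/k,\dots,1\}^d$ (*grid design*).

An estimator *has rate $\rho_n$* at $(\theta_0,H,m_0)$ if the following holds. Whenever the data follow $\theta_n=(\lambda_T,\lambda_C,r_n)$ and $m_n\in\mathcal M$, with $r_n\to r_0$ and $\|m_n-m_0\|_\infty\to0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}P\{|\hat\theta_n-\theta_n|>M\rho_n+\epsilon|r_n-r_0|\}=0\quad\text{for every }\epsilon>0. \tag{4.1}$$
At a fixed parameter this gives $\hat\theta_n-\theta_0=O_p(\rho_n)$. At $r_0=0$ it also separates independence from any vanishing association with $|r_n|/\rho_n\to\infty$.

For $r_0=0$, we call $\rho_n$ a *lower bound* if there are $c>0$ and $\epsilon_n\to0$ with the following property. For large $n$, every test of $r=0$ against $r=c\rho_n$ has worst-case error probabilities summing to at least $1/2$. The worst case is taken over $m\in\mathcal M$ with $\|m-m_0\|_\infty\le\epsilon_n$, and the test may use $H$, $\lambda_T$ and $\lambda_C$. No estimator then has a rate $o(\rho_n)$. A lower bound that is attained is called *optimal*.

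All three theorems assume (A1)–(A3) and (C1)–(C2). We write $K=K(\theta_0)$ and $\kappa_0(x)=\kappa(m_0(x))$.

**Theorem 4.1 (Upper bound).** *Under either design, the estimator of Section 3 has rate $n^{-1/2}+n^{-Ks/d}$. In particular, it is root-$n$ consistent for every $s\in(0,1]$ and every $d$ if $\theta_0$ is not an integer point.*

**Theorem 4.2 (Nowhere proportional hazards).** *Let $\theta_0$ be an integer point, let $2Ks<d$, and suppose that $\kappa_0$ has no zero.*

(i) *Under the grid design, the optimal rate is $n^{-Ks/d}$.*

(ii) *Under the random design, $n^{-2Ks/d}$ is a lower bound. Hence no estimator has rate $n^{-1/2}$ if $4Ks<d$.*

**Theorem 4.3 (Crossing proportional hazards).** *Let $d=1$ and take the grid design. Let $\theta_0$ be an integer point with $a\ge b$ and $2Ks<1$. Suppose that $\kappa_0$ changes sign and has finitely many zeros. Then the optimal rate is*
$$\rho_n=n^{-s\{K+(b-1)\omega\}},\qquad \omega=\frac{1-2Ks}{1+2s\max(a-2,\,b-1)}. \tag{4.2}$$
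*It is attained by the algorithm of Section 3, with box sizes chosen according to $a$, $b$ and $s$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 5. Examples

Take $d=1$, the grid design and the linear truth $m_0(x)=(\beta(x-x_*),\eta(x-x_*))$, with $\beta$ and $\eta$ distinct and nonzero. The choice of $x_*$ determines whether $\kappa_0$ changes sign on $[0,1]$. At $r_0=0$, the theorems give the following exponents of $1/n$.

| $(\lambda_T,\lambda_C)$ | $\kappa_0$ has no zero | $\kappa_0$ changes sign |
|---|---|---|
| $(0.5,\,0.8)$ | $1/2$ | $1/2$ |
| $(1,\,1)$ | $\min(1/2,\,2s)$ | $\min(1/2,\,2s)$ |
| $(0.5,\,0.5)$ | $\min(1/2,\,3s)$ | $\min\{1/2,\,4s/(1+2s)\}$ |

The first row uses the margins in the simulations of Yu and Zhang, and the second is the proportional odds model. In every row the root-$n$ rate holds at each fixed $r_0\ne0$, however small $s$ is.

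## 6. Concluding remarks and future research

In the Frank model, the root-$n$ rate survives the passage from linear predictors to arbitrarily rough Hölder functions, except at integer points. There, small oscillations of the regression functions can imitate dependent censoring. How well they do so depends on the distance from proportional hazards.

The results are local in the sense of (4.1). They do not give asymptotic normality, and the estimator is not designed for practical computation. We have not determined the exact slow rates for random designs, for crossings with $d\ge2$, or when $\kappa_0$ touches zero without changing sign. Other copulas and the Cox boundary $\lambda=0$ are also not covered.

## Appendix A. Proof of Theorem 2.1

Write $A_i=e^{-\mu_i}$ and $\varrho(r)=r/(1-e^{-r})$. The latter is the copula density at the origin, and is strictly increasing in $r$. Expansion at $y=0$ gives
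$$G_1=A_1y-\tfrac12A_1\{(1+\lambda_T)A_1+\varrho(r)A_2\}y^2+O(y^3), \tag{A.1}$$
and symmetrically for $G_2$.

Suppose that primed parameters give the same laws, and put $\phi=H'\circ H^{-1}$. Then $\phi(0)=0$ and
$$G(t;\theta,m(x))=G(\phi(t);\theta',m'(x)),\qquad t\le0.$$
Since $1-S$ is analytic at $y=0$ with positive derivative, $e^{\phi(t)}=c_1y+c_2y^2+O(y^3)$ with $c_1>0$. The linear terms give $c_1A_i'=A_i$. The quadratic terms then give
$$(\lambda_T'-\lambda_T)A_1+\{\varrho(r')-\varrho(r)\}A_2=2c_2/c_1.$$
By (A3), this holds at three noncollinear points $(A_1,A_2)$. Hence $\lambda_T'=\lambda_T$ and $r'=r$, and $G_2$ gives $\lambda_C'=\lambda_C$.

Both components of $m'-m$ equal $\log c_1$, so strict monotonicity of $S$ yields $\phi(t)=t+\log c_1$. Finally, $\phi(0)=0$ gives $c_1=1$. ∎

## Appendix B. Proof of the upper bounds

Put $\delta=n^{-s/d}$ and $\pi_0=\pi(\vartheta_0,\cdot)$. For a candidate write $e=\vartheta-\vartheta_0$, with $r$-coordinate $e_r$ and remaining coordinates $e'$. Fix a sequence as in (4.1), and let $Q_n$ be the box containing the true $\vartheta_n$.

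**(Step 1) Localization.** By Hoeffding's inequality and the Hölder condition, the truth is a candidate with probability tending to one. We work on this event.

The set $\mathcal M$ is compact in the supremum norm. Lemma D.2(i) therefore shows that all candidates converge uniformly to $(\vartheta_0,m_0)$. By Lemma D.2 with $k=2$, the map $(\vartheta,\mu,\tilde\mu)\mapsto(\pi(\vartheta,\mu),\pi(\vartheta,\tilde\mu))$ has an injective differential at $(\vartheta_0,m_0(x^1),m_0(x^2))$. This gives $|\vartheta-\vartheta_n|\lesssim\sigma_n$. Since $\pi_0$ is an injective immersion, every candidate also satisfies
$$\|m-m_n\|_\infty\lesssim\sigma_n. \tag{B.1}$$

Of any two boxes, one beats the other. Thus the selected box is within distance $R(Q_n)$ of $Q_n$. It suffices to exhibit tests between $Q_n$ and the boxes $Q$ at distance
$$D\ge M\rho_n+\epsilon|r_n-r_0| \tag{B.2}$$
whose worst-case errors have a small sum. These tests may depend on the true parameters, because the tests in the algorithm do at least as well.

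**(Step 2) A statistic on blocks.** Fix $N$ such that $\sigma_n^N\le n^{-2}$ for large $n$. A *block* is a set of design points $x_0,\dots,x_N$ from the second half, with diameter $O(n^{-1/d})$. By the pigeonhole principle, a fixed ball contains a number of disjoint blocks proportional to $n$, with probability tending to one.

Let $\chi$ be a smooth left inverse of $\pi_0$, defined near its image. For a smooth function $f(\mu)$, let $T_f$ be the Taylor polynomial of degree $N$ of $f\circ\chi$ at $\pi_0(m_n(x_0))$. Let $\hat f(Y_1,\dots,Y_N)$ be the unique symmetric function that is affine in each argument and equals $T_f$ on the diagonal. For any centre $w$,
$$\hat f=\sum_{j=0}^N\frac1{j!}\binom Nj^{-1}\sum_{|I|=j}\nabla^jT_f(w)\big[(Y_l-w)_{l\in I}\big].$$
By independence, its expectation is obtained by replacing each $Y_l$ by its mean.

For a candidate $m$, take $\mu'=m(x_0)$ and $w=\pi_0(\mu')$. Under $(\vartheta_0,m)$, each mean is within $O(\delta)$ of $w$. By (B.1),
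$$\nabla^jT_f(w)=\nabla^j(f\circ\chi)(w)+O(\sigma_n^{N+1-j}).$$
Define $B(f)=n^{-2}+\sum_{j=1}^N|\nabla^jf(\mu')|\delta^j$. Since $\delta\le\sigma_n$, at $\vartheta=\vartheta_0$ we have
$$|E\hat f-f(\mu')|\lesssim B(f),\qquad |\partial_\vartheta E\hat f|\lesssim B(f)/\delta.$$

For a smooth matrix or row vector $\psi(\mu)$, define the bounded statistic $\Phi=\hat\psi Y_0-\widehat{\psi\pi_0}$. Put
$$F(\mu,\mu')=\psi(\mu)\{\pi_0(\mu')-\pi_0(\mu)\},\qquad f=F(\cdot,\mu'),\qquad f_i=\psi(\cdot)\,\partial_{\vartheta_i}\pi(\vartheta_0,\mu').$$
By linearity, $E\Phi=E\hat f+(E\hat\psi)\{\pi(\vartheta,\mu')-\pi_0(\mu')\}$. Taylor expansion in $\vartheta$ gives, uniformly over candidates,
$$E\Phi=\sum_if_i(\mu')e_i+O\Big\{B(f)(1+|e|/\delta)+\sum_iB(f_i)|e_i|+|e|^2\Big\}. \tag{B.3}$$

**(Step 3) Proof of Theorem 4.1.** Let $\rho_n=n^{-1/2}+\delta^K$. Take $\psi=\Pi_k$ from Lemma D.2, with $k=\min(K,k_*)$. Then $F=O(|\mu-\mu'|^k)$, so $B(f)\lesssim\delta^k+n^{-2}\lesssim\rho_n$. Both $B(f)/\delta$ and $B(f_i)$ tend to zero.

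Average $\Phi$ over the blocks in a small ball about $x^1$. Do the same about $x^2$, and stack the two averages. By (B.3), the result has mean
$$\Gamma_ne+o(|e|)+O(\rho_n).$$
Here $\Gamma_n$ does not depend on the candidate, and Lemma D.2(ii) gives $|\Gamma_ne|\gtrsim|e|$.

Under (B.2), with $M$ and then $n$ large, the means for $Q_n$ and $Q$ lie in two balls separated by a constant multiple of $D$. Hoeffding's inequality gives a test with errors $O(e^{-cnD^2})$. Their sum is at most a constant times
$$\sum_{j\in\mathbb Z^{J+2},\ |j|\ge M}e^{-c|j|^2},$$
which tends to zero as $M\to\infty$. This proves Theorem 4.1. It also gives the upper bounds in Theorem 4.2(i) and, when $b=1$, in Theorem 4.3.

**(Step 4) The crossing case with $b\ge2$.** Let $\rho_n$ be as in (4.2). Put $\nu=(a-b-1)_+$ and $\kappa_n=n^{-s\omega}$. Then
$$\rho_n=\delta^K\kappa_n^{b-1},\qquad n^{1-\omega}(\rho_n\kappa_n^\nu)^2=1,\qquad \delta\le\sigma_n=o(\kappa_n). \tag{B.4}$$
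Use boxes of side $\rho_n$ in $r$ and $\rho_n\kappa_n^\nu$ in the other coordinates. Their number is polynomial in $n$.

If $D\ge\delta^{K-1/2}$, the test of Step 3 applies, and its errors are exponentially small in a power of $n$. For the remaining comparisons, $|e|\lesssim\delta^{K-1/2}$ on both boxes. Thus $|e|^2=o(\rho_n\kappa_n^\nu)$, because $b-1+\nu\le a-1$. Fix a small $c_1>0$ and distinguish two cases.

*Case 1: $|e'|\ge c_1D\kappa_n^\nu$ at the centre of $Q$.* Use the statistic of Step 3 with $k=k_*>K$. Near $m_0(x^1)$ and $m_0(x^2)$, Proposition 2.1 expresses $\partial_r\pi$ through $\mu$-derivatives of order at most $K$. Hence $f_r$ vanishes to order $k_*-K$ at $\mu'$, and $B(f_r)|e_r|=o(n^{-1/2})$.

By (B.3) and Lemma D.2(ii), the mean is
$$\Gamma_n'e'+o(|e'|)+O(\rho_n\kappa_n^\nu),\qquad |\Gamma_n'e'|\gtrsim|e'|.$$
On $Q_n$ we have $|e'|\lesssim\rho_n\kappa_n^\nu$. For large $M$ we therefore obtain a test with errors $O(\exp\{-cn\rho_n^2\kappa_n^{2\nu}\})=O(e^{-cn^\omega})$.

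*Case 2: $|e'|<c_1D\kappa_n^\nu$ at the centre of $Q$.* The two centres now differ by at least $D/2$ in $r$. Since $\kappa_0$ changes sign, $\kappa(m_n(x))=\kappa_n$ at some $x$. By the Hölder condition and (B.1), there is an interval of length comparable to $n^{-\omega}$ on which
$$\kappa(m(x))\sim\kappa(m_n(x))\in[\kappa_n/2,\,2\kappa_n]$$
for all candidates. Average $\Phi$ over a number of blocks of order $n^{1-\omega}$ in this interval, with $\psi$ from Lemma D.3(ii).

By that lemma, $F$ vanishes to order $K$ on $\{\mu=\mu'\}$, and to order $a+b+\nu$ on $\{\mu=\mu',\kappa=0\}$. Therefore
$$B(f)\lesssim n^{-2}+\sum_{j=K}^N\delta^j\kappa_n^{(a+b+\nu-j)_+}\lesssim\rho_n\kappa_n^\nu.$$
By Proposition 2.1(i) and (iii), $f_r$ is obtained from $F$ by an operator of order $a+b$ in $\mu'$ with smooth coefficients. Its only term of that order is $\partial_\alpha^{(a,b)}$, with a nonzero coefficient. Hence, for a constant $c_2\ne0$,
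$$f_r(\mu')=\kappa^\nu\{c_2\alpha_1^a\alpha_2^b+O(\kappa)\},\qquad B(f_r)\lesssim n^{-2}+\sum_{j=1}^N\delta^j\kappa_n^{(\nu-j)_+}=o(\kappa_n^\nu).$$

The average thus has mean
$$\{g_n+o(1)\}\kappa_n^\nu e_r+O(|e'|+\rho_n\kappa_n^\nu),$$
where $|g_n|\asymp1$ and $g_n$ does not depend on the candidate. For small $c_1$ and large $M$, the means for the two boxes are separated by a constant multiple of $D\kappa_n^\nu$. By (B.4), the resulting test has errors $O(e^{-cD^2/\rho_n^2})$.

Case 2 contains $O(t^{J+2})$ boxes with $D\le t\rho_n$. The sum of these errors therefore tends to zero as $M\to\infty$. ∎

## Appendix C. Proof of the lower bounds

Keep $H,\lambda_T,\lambda_C$ fixed. By (A1), we may remove administrative censoring. Let $p(r,\alpha)$ be the joint density of the transformed minimum and its cause. We construct priors on $m$ under the two hypotheses whose mixture laws are within total variation distance $1/2$.

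**(Step 1) One observation.** Fix $\bar\alpha$, and let $\alpha=\bar\alpha+c_0\delta\zeta$ with $\zeta\in[-1,1]^2$. All remainders below are relative to $p(0,\bar\alpha)$ and uniform in the observation. This is justified by the formulas
$$\frac{p_1(0,\alpha)}{p_1(0,\bar\alpha)}=\frac{\alpha_1}{\bar\alpha_1}\{1+(\alpha_1-\bar\alpha_1)\bar v_1\}^{-a-1}\{1+(\alpha_2-\bar\alpha_2)\bar v_2\}^{-b},\qquad \frac{p_1(r,\alpha)}{p_1(0,\alpha)}=\frac{\partial_1\mathcal C_r(U,V)}V,$$
and their analogues for $p_2$. They show that every parameter derivative of the likelihood ratio is bounded.

Fix $N$ with $n\delta^{2N+2}\to0$. Suppose that, for a fixed finite set of multi-indices and all $\zeta$,
$$p(r,\alpha)=p(0,\alpha)+\sum_\gamma c_\gamma(\alpha)\partial_\alpha^\gamma p(0,\alpha)+O(\mathcal E+\delta^{N+1}),\qquad |c_\gamma|\lesssim c\,\delta^{|\gamma|}. \tag{C.1}$$
In the variable $\zeta$, the operator $\mathcal T=1+\sum c_\gamma\partial_\alpha^\gamma$ differs from the identity by coefficients of size $O(c)$.

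Let $\zeta$ be uniform. On polynomials $g$ of degree at most $N$, the functional $E\,\mathcal Tg(\zeta)$ equals $E[g(\zeta)\{1+\varphi(\zeta)\}]$ for a unique polynomial $\varphi$ of degree at most $N$. We have $E\varphi=0$ and $\varphi=O(c)$. For small $c$, the function $(1+\varphi)/4$ is therefore a positive density.

Under the alternative, let $\zeta$ be uniform. Under the null, give it this density. Replace the likelihood ratio at $r=0$ by its Taylor polynomial of degree $N$ in $\zeta$. This changes the ratio and its $\zeta$-derivatives by $O(\delta^{N+1})$. The two mixture densities thus differ by $O(\mathcal E+\delta^{N+1})$, and their squared Hellinger distance is
$$O(\mathcal E^2+\delta^{2N+2}). \tag{C.2}$$

**(Step 2) Proof of Theorem 4.2(i).** Take $\delta=n^{-s/d}$ and $r=c\delta^K$. Expand $p(r,\alpha)$ to order $N$ in $r$. Since $|\kappa|$ is bounded below, Proposition 2.1 expresses the coefficient of $r^l$ through $\alpha$-derivatives of order at most $la+1\le lK$, with bounded coefficients. Hence (C.1) holds with $\mathcal E=0$.

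Perturb $m_0$ independently at the grid points as in Step 1, and extend the perturbations by disjoint tent functions. The extension has Hölder norm $O(c_0)$ and supremum norm $O(\delta)$. Both priors therefore lie in $\mathcal M$ if $c_0$ is small. The mixture laws are products, and (C.2) shows that their distance tends to zero.

If $b=1$, the polynomial $P_l$ already has degree at most $lK$. The argument then needs no condition on $\kappa_0$, and proves Theorem 4.3 in that case.

**(Step 3) Proof of Theorem 4.3 for $b\ge2$.** Use the notation of (B.4) and take $r=c\rho_n$. Let $\mathcal Z$ be the zero set of $\kappa_0$. Form $\bar m$ by adding to the first component of $m_0$ the function
$$\operatorname{sign}\{\kappa_0(x)\}\min\{c_0\operatorname{dist}(x,\mathcal Z)^s,\ 1/\log n\}.$$
This function has Hölder norm $O(c_0)$ and tends to zero uniformly. Since $\mathcal Z$ is finite,
$$\#\{j:|\kappa(\bar m(X_j))|\le t\}\lesssim nt^{1/s}\qquad(\delta\le t\le\kappa_n). \tag{C.3}$$

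We perturb $\bar m$ as in Step 2, with a reduction that depends on $|\kappa(\bar m(X_j))|$. Let $I=\lfloor(a-b)/2\rfloor$. For $0\le i\le I$, define
$$\omega_i=\omega+\frac{i(1-\omega)}{b-1+i},\qquad \kappa_{n,i}=n^{-s\omega_i}.$$
Then $\delta=o(\kappa_{n,i})$ and $\rho_n=\delta^{K-i}\kappa_{n,i}^{b-1+i}$.

Suppose that $|\kappa|\gtrsim\kappa_{n,i}$, and put $k=K-i$. We then have $r\lesssim c\,\delta^k|\kappa|^{a+b-k}$. Reduce the monomials of $P_l$ of degree above $lk$ to degree at most $lk$, using (2.3) or Lemma D.3(i) as specified below. Since $\deg P_l\le l(a+b)$, the resulting coefficient of $\partial_\alpha^{\gamma'}p$ is at most a constant times
$$r^l|\kappa|^{|\gamma'|-l(a+b)}\lesssim c^l\delta^{lk}|\kappa|^{|\gamma'|-lk}\lesssim c^l\delta^{|\gamma'|}.$$
The unreduced monomials satisfy the same final bound. Thus (C.1) holds in each of the following regions.

- If $|\kappa|\ge\kappa_{n,0}$, use (2.3) with $k=K$. Then $\mathcal E=0$.
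- If $\kappa_{n,i+1}\le|\kappa|<\kappa_{n,i}$ with $i<I$, use Lemma D.3(i) with $k=a-i$. The $l$th error is $O(r^l|\kappa|^{l(2k-a-b)-1})$. Hence $\mathcal E=r\kappa_{n,i}^{\nu-2i}$.
- If $|\kappa|<\kappa_{n,I}$, take all $c_\gamma=0$. Then $\mathcal E=r$, and $(\nu-2I)_+=0$.

By (C.2) and (C.3), the squared Hellinger distance between the mixtures is at most a constant times
$$o(1)+c^2n\rho_n^2\sum_{i=0}^In^{-\omega_i\{1+2s(\nu-2i)_+\}}. \tag{C.4}$$
By (B.4), the contribution of $i=0$ is $c^2$. Moreover,
$$\frac{1-\omega}\omega=\frac{2s(a+b+\nu)}{1-2Ks}\ge4s(b-1+i)\qquad(i\le I).$$
Thus $\omega_i-\omega\ge4si\omega$, which gives $\omega_i\{1+2s(\nu-2i)_+\}\ge\omega(1+2s\nu)$. No term of the sum exceeds the first. Hence (C.4) is $O(c^2)+o(1)$, and a small $c$ completes the proof.

**(Step 4) Proof of Theorem 4.2(ii).** The priors must now be independent of the design. Let $\ell=c_1n^{-2/d}$, $\delta=\ell^s$ and $r=c\delta^K$. As in Step 2, (C.1) holds with $\mathcal E=0$ and smooth coefficients.

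Choose a Lipschitz function $\phi$ supported in $[-1,1]^d$ and equal to one on $[-1/2,1/2]^d$. Let $W_j$, $j\in\mathbb Z^d$, be independent and uniform on $[0,1]^2$. At each $x$, the field $\sum_j\phi(x/\ell-j)W_j$ is uniform modulo one, because at least one coefficient equals one. Folding each coordinate by a tent map gives a field with uniform marginals on $[-1,1]^2$.

Use this field as $\zeta(x)$ under the alternative. Under the null, apply to it the successive conditional quantile transforms of the density $(1+\varphi)/4$ associated with $m_0(x)$. These transforms are Lipschitz in both their argument and $m_0(x)$. In either case, $c_0\delta\zeta$ has Hölder norm $O(c_0)$.

With probability $1-O(c_1^d)$, all design points are more than $2\ell$ apart in the maximum norm. The field values at these points are then independent, so (C.2) applies. Taking $c_1$ small proves the claim. ∎

## Appendix D. Lemmas

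**Lemma D.1.** *Fix $\theta$ and $k\ge2$. Let $\mu,\tilde\mu$ be such that $\alpha_1,\alpha_2,\tilde\alpha_1,\tilde\alpha_2$ are distinct. Let*
$$\mathcal L=e_T\partial_{\lambda_T}+e_C\partial_{\lambda_C}+e_r\partial_r+\sum_{|\gamma|<k}c_\gamma\partial_\mu^\gamma,$$
*and define $\tilde{\mathcal L}$ with the same $e_T,e_C,e_r$ and coefficients $\tilde c_\gamma$. Suppose that a function $g$ with $g(0)=0$ satisfies, for all $t$,*
$$\mathcal LG+g\,\partial_tG=0\ \text{ at }\mu,\qquad \tilde{\mathcal L}G+g\,\partial_tG=0\ \text{ at }\tilde\mu. \tag{D.1}$$
*Then $e_T=e_C=0$ and $g=0$. If $k\le K(\theta)$, then $e_r=0$. If $r\ne0$, all $c_\gamma$ vanish as well.*

**Proof.** The function $g=-\mathcal LS/\partial_tS$ is analytic. We continue identities into the upper half of the $y$-plane.

*The case $r=0$.* Here $\mathcal LS=UVW$, where
$$W=P-a^2e_T\log u_1-b^2e_C\log u_2+\tfrac12e_r(1-U)(1-V),$$
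and $P(v_1,v_2)$ has degree below $k$ and no constant term. With $\Lambda=a\alpha_1v_1+b\alpha_2v_2$, we have $g=W/\Lambda=\tilde W/\tilde\Lambda$.

The last expression is meromorphic near $y=-1/\alpha_1$, so $W$ is single-valued there. A circuit around this point gives
$$2\pi\mathrm i\,a^2e_T+\tfrac12e_r(e^{2\pi\mathrm ia}-1)U(1-V)=0.$$
Since $U(1-V)$ is not constant, $e_T=0$ and $e_r(e^{2\pi\mathrm ia}-1)=0$. Likewise $e_C=0$ and $e_r(e^{2\pi\mathrm ib}-1)=0$. In particular, $e_r=0$ unless $\theta$ is an integer point.

In either case, $W$ is now a polynomial in $(v_1,v_2)$ without constant term. Hence $g$ is rational in $y$ and finite at $0$ and $\infty$. The identity $\partial_t(gp_1)=-\mathcal Lp_1$, with $p_1=a\alpha_1v_1UV$, confines its poles to $-1/\alpha_1$ and $-1/\alpha_2$. The identity at $\tilde\mu$ confines them to two different points. So $g$ is constant, and therefore zero.

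It follows that $[W]=0$. At an integer point, (2.2) then gives
$$\partial_2P+\tfrac12e_rb\alpha_2(1-u_1^a)u_2^{b-1}=0$$
on the curve. If $k\le a+1$, the first term has a pole of order at most $a-1$ at $-1/\alpha_1$. The second has a pole of order $a$ unless $e_r=0$. Hence $e_r=0$.

*The case $r\ne0$.* Let $\mathbb K$ be the field generated over $\mathbb C$ by $y,U,V,\tilde U,\tilde V$ and the logarithms of $u_1,u_2,\tilde u_1,\tilde u_2$. It is closed under $\partial_t$. Put $E_1=e^{-rU}$ and $E_2=e^{-rV}$, and define $\tilde E_1,\tilde E_2$ similarly.

These four functions are algebraically independent over $\mathbb K$, by the following classical argument (Kolchin, 1968). If they were dependent, differentiating a shortest linear relation among their monomials would show that
$$\exp\{-r(n_1U+n_2V+n_3\tilde U+n_4\tilde V)\}\in\mathbb K$$
for integers $n_i$ that are not all zero, say $n_1\ne0$. Let $w=y+1/\alpha_1$ tend to zero vertically. The logarithmic derivative of this exponential has exact order $|w|^{-a-1}$. Every nonzero element of $\mathbb K$ is a quotient of finite sums of terms $w^c(\log w)^j$, with real $c$ and holomorphic coefficients. Its logarithmic derivative is therefore $O(|w|^{-1})$, a contradiction.

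Now write
$$S=-\frac1r\log\frac{\Omega}{e^{-r}-1},\qquad \Omega=e^{-r}-E_1-E_2+E_1E_2.$$
The polynomial $\Omega$ is irreducible in $\mathbb K[E_1,E_2]$. Its derivatives $\Omega_i=\partial_{\mu_i}\Omega$ are nonzero $\mathbb K$-multiples of $E_1(E_2-1)$ and $E_2(E_1-1)$ respectively.

In particular, $p_1/p_2$ is not constant. The two equations $\mathcal Lp_i+g'p_i+gp_i'=0$ can thus be solved for $g$, which gives $g\in\mathbb K(E_1,E_2)$. Similarly $g\in\mathbb K(\tilde E_1,\tilde E_2)$. By algebraic independence, $g\in\mathbb K$.

Put $\mathcal D=\mathcal L+g\partial_t$, so that $\mathcal DS=0$. Modulo $\mathbb K(E_1,E_2)$, we have $\mathcal DS=-e_rS/r$. If $e_r\ne0$, then $S\in\mathbb K(E_1,E_2)$. But $\Omega$ does not divide $\partial_t\Omega=-\Omega_1-\Omega_2$. Consequently, the derivative of a rational function has either no pole or a multiple pole along $\Omega=0$, whereas $\partial_tS$ has a simple pole. Thus $e_r=0$.

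Suppose that the highest $\mu$-order in $\mathcal L$ is $j\ge2$. The pole of order $j$ in $\mathcal DS$ vanishes only if $\Omega$ divides $\sum_{|\gamma|=j}c_\gamma\Omega_1^{\gamma_1}\Omega_2^{\gamma_2}$. This is impossible, because $\Omega_1/\Omega_2$ is nonconstant on the curve $\Omega=0$: it has a zero at $(0,e^{-r})$ and a pole at $(e^{-r},0)$.

Therefore $\mathcal D$ has order one, and $\mathcal DS=0$ forces $\mathcal DU=\mathcal DV=0$. Explicitly,
$$g=c_{(1,0)}-ae_T\Big(1+\frac{\log u_1}{1-u_1}\Big)=c_{(0,1)}-be_C\Big(1+\frac{\log u_2}{1-u_2}\Big).$$
The two branch points differ, so $e_T=e_C=0$. Then $g=c_{(1,0)}=c_{(0,1)}=g(0)=0$. ∎

**Lemma D.2.** *There is $J_0$, depending only on $\Theta,L,k_*$, such that the following hold for $J\ge J_0$ under (A3) and (C1).*

(i) *If $m\in\mathcal M$ and $\pi(\vartheta,m(\cdot))=\pi_0(m_0(\cdot))$, then $(\vartheta,m)=(\vartheta_0,m_0)$. Also, $\pi_0$ is an injective immersion on $[-L,L]^2$.*

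(ii) *For $2\le k\le k_*$, let $\Pi_k(\mu)$ be the projection onto the orthogonal complement of $\operatorname{span}\{\partial_\mu^\gamma\pi_0(\mu):|\gamma|<k\}$. There are $x^1,x^2$ such that $\kappa\ne0$ and $\Pi_k$ is smooth near $m_0(x^1)$ and $m_0(x^2)$. If $\Pi_k(\mu)\,\partial_\vartheta\pi(\vartheta_0,\mu)\,e=0$ at both points, then $e'=0$. If also $k\le K$, then $e=0$.*

**Proof.** We use the uniform finiteness theorem for analytic families (Gabrielov, 1968; van den Dries, 1986). Let $f(t,w)$ be real analytic near a compact box, with $t$ scalar. The theorem gives $J_0$ such that, for each $w$ in the box, $f(\cdot,w)$ either vanishes identically or has fewer than $J_0$ zeros on its interval.

We apply this to sums of squares for finitely many systems of equations, scaling linear coefficients into the unit cube. Any of these systems that holds at the $J$ distinct true values $h_j$ then holds for all $t$.

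For (i), take three covariate values as in Appendix A and an arbitrary fourth one. Define $\phi(t)$ by equating the two functions $S$ at the first value. It is analytic in $t$ and in all parameters, because $\partial_tS<0$. The equalities between the two functions $G$ at the four covariate values hold at each $h_j$, and hence identically. The argument of Appendix A gives the first claim. Applying the same principle to $G(t;\theta_0,\mu)-G(t;\theta_0,\mu')$ and to $\partial_\mu G\,c$, and using the linear term of (A.1), gives the second.

For (ii), use (A3) to choose $x^1,x^2$ whose four $\alpha$-values are distinct. A linear relation among the $\mu$-derivatives holds at the $h_j$ exactly when it holds for all $t$. For $r_0\ne0$ there is no such relation, by Lemma D.1. For $r_0=0$ the relations correspond to the multiples of $q^2$, by Proposition 2.1. In both cases the rank is constant on $\{\kappa\ne0\}$, so $\Pi_k$ is smooth there.

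Finally, the assumed equations give operators $\mathcal L,\tilde{\mathcal L}$ for which (D.1) holds at every $h_j$, with $g=-\mathcal LS/\partial_tS$. Here $g(h_j)$ is the $h_j$-coordinate of $e$ for $j<J$, and $g(0)=0$. Thus (D.1) holds identically, and Lemma D.1 applies. ∎

**Lemma D.3.** *Let $r=0$ and let $\mu$ range over a bounded set.*

(i) *Let $j\ge2$ and $|\gamma|\le2j-1$. There are constants $c_{\gamma'}$ such that, as $\kappa\to0$, the subdensities of*
$$[v^\gamma]-\sum_{|\gamma'|\le j}c_{\gamma'}\kappa^{|\gamma'|-|\gamma|}[v^{\gamma'}]$$
*are $O(|\kappa|^{2j-1-|\gamma|})\,p_i$, uniformly in $t$.*

(ii) *Let $a\ge b\ge2$ be integers, $\nu=(a-b-1)_+$ and $J\ge4a+2$. There are a row vector $\psi(\mu)$, smooth also across $\kappa=0$, and constants $\ell_\gamma$ such that*
$$\psi(\mu)\,\partial_\alpha^\gamma\pi_0(\mu)=\ell_\gamma\,\kappa^{a+b+\nu-|\gamma|}\qquad(|\gamma|\le a+b+\nu).$$
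*Moreover, $\ell_\gamma=0$ for $|\gamma|\le a$, and $\ell_{(a,b)}\ne0$.*

In Theorem 4.3, the condition on $J$ follows from $J\ge2/s>4K$.

**Proof.** Parametrize the curve by $v_1=1/w$ and $v_2=1/(w+\kappa)$. For a polynomial $P$ without constant term, expand at infinity:
$$R_i:=v_i^2\partial_iP=\sum_{l\ge1}R_{il}(P)\,w^{-l-1}.$$
Then $R_1+R_2=-dP/dw$. Each $R_{il}(v^\gamma)$ is a constant times $\kappa^{l-|\gamma|}$, and is zero for $l<|\gamma|$.

First normalize $\kappa=1$. If $\deg P\le j$, the poles of $R_1$ at $(0,-1)$ have orders at most $(j+1,j-1)$. Those of $R_2$ have orders at most $(j-1,j+1)$. Pairs of rational functions with these pole bounds and of size $O(w^{-2})$ form a space of dimension $4j-2$. The coefficients $R_{il}$ with $l\le2j-1$ are coordinates on it.

By Proposition 2.1(ii), the pairs arising from $\deg P\le j$ form a subspace of dimension
$$\binom{j+2}2-1-\binom{j-2}2=4j-3.$$
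A derivative has no residue, so this subspace is the hyperplane $\operatorname{Res}_0(R_1+R_2)=0$.

Define polynomials $W_1,W_2$ by $W_i(0)=1$, $W_i(-1)=0$ and
$$W_1'\propto w^j(w+1)^{j-2},\qquad W_2'\propto w^{j-2}(w+1)^j.$$
Let $\Lambda_j$ be the coefficient of $w^{-1}$ in the expansion of $W_1R_1+W_2R_2$ at infinity. It is the sum of the finite residues, so on the above space it equals $\operatorname{Res}_0(R_1+R_2)$. Since $\deg W_1=2j-1$, it involves $R_{1,2j-1}$ with a nonzero coefficient. Hence the coordinates with $l\le2j-2$ can be prescribed freely on the hyperplane.

Choose $c_{\gamma'}$ so that these coordinates vanish for $P=v^\gamma-\sum c_{\gamma'}v^{\gamma'}$. On the curve we then have $P=O(w^{1-2j})$ and $\nabla P=O(w^{2-2j})$. For general $\kappa$, take $\kappa^{-|\gamma|}P(\kappa v)$. At real times $w\ge\alpha_1$, so this polynomial and its gradient are $O(|\kappa|^{2j-1-|\gamma|})$ uniformly in $t$. Formula (2.2) proves (i).

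For (ii), again begin with $\kappa=1$. If $a>b$, let $\Lambda=\Lambda_a$. It annihilates polynomials of degree at most $a$, while
$$\Lambda(v_1^av_2^b)=\operatorname{Res}_0\{(W_2-1)\,b\,w^{-a}(w+1)^{-b-1}\}\ne0.$$
If $a=b$, let $\Lambda$ be the coefficient of $w^{-1}$ in $w^{a-1}(w+1)^{a+1}R_2$. It annihilates the same polynomials, and $\Lambda(v_1^av_2^a)=a$.

In both cases $\Lambda=\sum_i\sum_{l\le a+b+\nu}c_{il}R_{il}$ for constants $c_{il}$. For any $\kappa$, including zero, define
$$\Lambda^\kappa=\sum_{i,l}c_{il}\,\kappa^{a+b+\nu-l}R_{il}.$$
Then $\Lambda^\kappa(v^\gamma)=\Lambda(v^\gamma)\kappa^{a+b+\nu-|\gamma|}$.

It remains to recover $\Lambda^\kappa(P)$ smoothly from the values of $[P]$ at the $h_j$. Let $M=2a+1$ and $\deg P\le a+b+\nu\le2a$. By (2.2), each subdensity equals $UV(u_1u_2)^M$ times a polynomial in $y$ of degree at most $2M$ without constant term. If its integral from $-\infty$ vanishes at $2M$ distinct times, Rolle's theorem forces this polynomial to vanish. The polynomial's coefficients are therefore linear functions of the values at the $h_j$, with weights smooth in $\mu$ for every $\kappa$.

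These coefficients determine the Taylor series of $[P]$ at $y=0$, linearly and smoothly. They also determine each $R_{il}$ in this way, through $P=-([P]_1+[P]_2)/(UV)$ and (2.2), because $1/w=v_1$ is a local coordinate at $y=0$. This defines $\psi$, and Proposition 2.1(i) completes the proof. ∎
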